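# How Often Must a Mode Be Active to Be Counted? Sharp Thresholds for Switched System Identification

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper determines how often the modes of a switched ARX system must be active for their number $C\ge2$ to be recoverable from one noisy trajectory of length $n$. The switching is hidden and may depend arbitrarily on the past. The input and the noise are white, with densities bounded by a multiple of the Cauchy density. The noise law is unknown but common to all modes. The trajectory has bounded average power, and the model orders and an upper bound on $C$ are known. In the worst case over the parameters and up to logarithmic factors, the critical number of activations per mode is $n^{1-1/(4C-5)}$. Estimating the parameters takes strictly more, namely $n^{1-1/(4C-3)}$. Both thresholds drop to $n^{1/2}$ when the switching cannot react to the samples in the current regressor. One structural risk minimization rule, based on exhaustive search, attains all these thresholds without stationarity or mixing. Lower bounds show that no method improves the exponents.**

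## I. INTRODUCTION

A switched linear system alternates between several linear dynamics, called modes. When the active mode is not recorded, even the number of modes has to be inferred from input-output data. Most identification methods leave this choice to the user, directly or through an error threshold [1]. Massucci, Lauer and Gilson [2] proposed to automate it by structural risk minimization (SRM). They observed that their method needs long records, and left its extension to a broader range of problems open. Behind this lies a question that concerns every method: *how much data does it take to count the modes of an arbitrarily switched system?*

Existing guarantees do not answer it. The bounds of [2], and their refinements in [3], [4], control a prediction risk for stationary mixing data. They do not control the selected number of modes. The algebraic method of [5] finds this number from noiseless data, and its extension to noise in [6] uses a parametric noise model. The deterministic bounds of [7] need not vanish under persistent noise. The finite-sample results of [8] require observed modes, and those of [9] concern prediction. In statistics, mixtures of regressions with unknown noise laws were studied in [10], [11], for independent observations.

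In this paper, we answer the question in terms of the frequency $\alpha$ of the least active mode. Under the assumptions of Sect. II, in the worst case over the parameters and up to logarithmic factors, the results are as follows.

| Switching | Samples to count $C\ge 2$ modes | Samples for parameter error $\Delta$ |
|---|---|---|
| Blind to the current regressor | $\alpha^{-2}$ | $\Delta^{-2}\alpha^{-2}$ |
| Any function of the past | $\alpha^{-(4C-5)}$ | $\Delta^{-2}\alpha^{-(4C-3)}$ |

The two rows differ because a switching rule that sees the regressor can activate modes only where their predictions almost agree. Several rare modes can then jointly imitate a smaller set of different modes. The second row also shows a regime in which the modes can be counted although no method can locate them. To our knowledge, these thresholds are new.

Several ingredients come from earlier work. Our empirical risk is built on a trigonometric form of the decoupling polynomial of [5], corrected for noise in the spirit of [6]. Estimation through tests between the points of a net is the approach of Le Cam and Birgé [12]. Anti-concentration of the regressors is central in [9]. Cancelling an unknown noise by comparing transforms at two regressor values is an idea used in [11]. Moment matching and polynomial interpolation yield the optimal rates for location mixtures in [13], [14], whose exponents also grow linearly with the number of components. The main step here is to localize the tests on the thin regions where a mode can hide, and to normalize them by the number of data points in those regions.

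*Paper organization:* Section II states the problem. Section III constructs the empirical risk and derives error bounds. Section IV gives the selection method and the lower bounds. Section V works out an example, and Sect. VI lists open issues.

*Notation:* We write $[n]=\{1,\dots,n\}$, $\mathrm i$ for the imaginary unit and $\|\cdot\|$ for the Euclidean norm. For a vector or a polynomial, $\|\cdot\|_1$ is the sum of the moduli of its coefficients. KL denotes the Kullback–Leibler divergence.

## II. GENERAL FRAMEWORK

We consider the single-input single-output switched ARX system
$$y_t=\theta_{q_t}^Tx_t+e_t,\qquad x_t=[y_{t-1},\dots,y_{t-n_a},u_{t-1},\dots,u_{t-n_b}]^T,\tag{1}$$
with hidden mode $q_t\in[C]$ and known orders $n_a\ge0$, $n_b\ge1$. Let $d=n_a+n_b$ and $m=\max(n_a,n_b)$. The history of the system, including any unobserved randomness, is a filtration $(\mathcal G_t)_{t\ge0}$, and $x_1$ is $\mathcal G_0$-measurable. A single number $B\ge2$ collects all the a priori bounds. Corollary 1 removes the need to know it.

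**Assumption 1.** The mode $q_t$ is $\mathcal G_{t-1}$-measurable. The variables $e_t$ and $u_t$ are $\mathcal G_t$-measurable, and $e_t$, $u_t$, $\mathcal G_{t-1}$ are mutually independent. Both variables have densities bounded by $z\mapsto B/(1+z^2)$. The $e_t$ share the same unknown law.

**Assumption 2.** A bound $\overline C\ge C$ is known, $\|\theta_j\|\le B$ for all $j$, and $\|\theta_j-\theta_{j'}\|\ge1/B$ for $j\neq j'$.

Assumption 1 covers Gaussian, Laplace and uniform signals, as well as piecewise linear systems and adversarial switching. The only form of stability that we use is the event
$$\frac1n\sum_{t=1}^n\|x_t\|^2\le B^2.\tag{2}$$

**Definition 1** (Blind switching). The switching is *blind* if $q_t$ is $\mathcal G_{t-m-1}$-measurable for all $t>m$.

This includes every switching sequence generated independently of the noise and the input, since such a sequence can be placed in $\mathcal G_0$. Let
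$$N_j=\#\{t\le n:q_t=j\},\qquad\alpha_j=N_j/n,\qquad\alpha=\min_{j\in[C]}\alpha_j.$$

**Problem 1.** Given $(x_t,y_t)_{t\in[n]}$, estimate $C$ and the $\theta_j$, and find the range of $(n,\alpha)$ in which this is possible.

We keep the selection scheme of [2] and change its criterion.

> **Algorithm 1** (Model selection).
> 1. For each $K\in[\overline C]$, fit a model with $K$ modes and compute a criterion $J(K)$.
> 2. Return a minimizer $\hat C$ of $J$ and the corresponding model.

Throughout, $n\ge2$ and $\delta\in(0,1)$. We write $a\lesssim a'$, or $a=O(a')$, when $|a|\le B^ca'$ for a constant $c$ that depends only on $(\overline C,n_a,n_b)$. Since $B\ge2$, this absorbs all factors depending only on these three integers.

## III. ERROR BOUNDS FOR SWITCHED SYSTEM IDENTIFICATION

Section III-A defines the empirical risk, and Sect. III-B contains the two probabilistic estimates. A model of small empirical risk is then shown to have the right noise (Sect. III-C) and to account for every sufficiently active mode (Sect. III-D).

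### A. Preliminaries

The loss $\min_k|y-w_k^Tx|^p$ used in [2] rewards superfluous modes. For instance, take $p=2$ and a single mode $y=\theta u+e$ with centered noise. The pair of gains $\theta\pm v$ has risk $\mathbb Ee^2-2|v|\,\mathbb E|e|\,\mathbb E|u|+v^2\mathbb Eu^2$, which is below the best single-mode risk for small $v\ne0$. A vanishing penalty cannot offset this gain. We therefore construct a risk that is already close to zero at the true system.

Set
$$D=2\overline C^2,\qquad\omega=\frac1{700DB^2},\qquad\zeta_w(x)=e^{\mathrm i\omega w^Tx},\qquad\varphi_l=\mathbb Ee^{\mathrm il\omega e_t}.$$
By Assumption 1,
$$\mathbb E[e^{\mathrm il\omega y_t}\mid\mathcal G_{t-1}]=\varphi_l\,\zeta_{\theta_{q_t}}(x_t)^l.\tag{3}$$
The density bound gives $\mathbb E|e_t|^{1/2}\le\sqrt2\pi B$. Hence $|\varphi_l-1|\le\sqrt{2l\omega}\,\mathbb E|e_t|^{1/2}\le1/4$ for $0\le l\le D$.

Let $\eta=1/(4Bn)$. Fix maximal $\eta$-separated subsets $\mathcal W$ of $\{w\in\mathbb R^d:\|w\|\le B\}$ and $\mathcal D$ of $\{z\in\mathbb C:|z-1|\le1/4\}$.

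**Definition 2** (Model class). The class $\mathcal F_K$ consists of the tuples $f=(w_1,\dots,w_K;\psi_0,\dots,\psi_D)$ in which the $w_k\in\mathcal W$ are at least $1/(2B)$ apart, $\psi_0=1$ and $\psi_1,\dots,\psi_D\in\mathcal D$. We set $\mathcal F=\bigcup_{K\le\overline C}\mathcal F_K$.

Rounding the $\theta_j$ and $\varphi_l$ to within $\eta$ gives a model $f^\circ=(\theta_1^\circ,\dots,\theta_C^\circ;\varphi^\circ_0,\dots,\varphi_D^\circ)$ in $\mathcal F_C$.

A *test* of $f$ is a Borel map that assigns to each $x$ a polynomial $R_x(z)=\sum_{l=0}^Dr_l(x)z^l$ such that $\|R_x\|_1\le1$ and $R_x(\zeta_{w_k}(x))=0$ for all $k$. Its score and its size are
$$S(f,R)=\sum_{t=1}^n\operatorname{Re}\sum_{l=0}^Dr_l(x_t)\frac{e^{\mathrm il\omega y_t}}{\psi_l},\qquad V(R)=\#\{t\le n:R_{x_t}\ne0\}.$$
By (3), the score of an exact model is a martingale, whatever the switching. Each rival $f'=(w'_1,\dots,w'_{K'};\psi')\in\mathcal F$ supplies the following tests of $f$.

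*Mode tests.* Choose $j\in[K']$, a set $I\subseteq[K']\setminus\{j\}$ and a level $h\in\{1,\frac12,\frac14,\dots\}$ with $h\ge n^{-2\overline C}$. Define
$$Q_x(z)=\prod_{k=1}^K\frac{z-\zeta_{w_k}(x)}2\prod_{j'\in I}\frac{z-\zeta_{w'_{j'}}(x)}2,\qquad p(x)=Q_x(\zeta_{w'_j}(x)).\tag{4}$$
Take $R_x=\overline{p(x)}\,Q_x/|p(x)|$ if $0<|p(x)|\le h$, and $R_x=0$ otherwise.

*Noise test.* In $\mathbb C^{D+1}$, consider the convex hull of the vectors $\big((\psi_l'/\psi_l)\zeta_{w'_j}(x)^l\big)_l$, $j\in[K']$. Project it onto the orthogonal complement of the vectors $(\zeta_{w_k}(x)^l)_l$, $k\in[K]$. Let $g(x)$ be the point of least norm of this projection. Take $r_l(x)=\overline{g_l(x)}/\|g(x)\|_1$ if $g(x)\neq0$, and $R_x=0$ otherwise.

**Definition 3** (Empirical risk). With the maximum taken over the tests supplied by all rivals, and with $0/0=0$,
$$\hat L(f)=\max_R\frac{|S(f,R)|}{\sqrt{nV(R)}}.\tag{5}$$

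Let $\mathcal N$ be the total number of pairs $(f,R)$ so defined, and set
$$\Lambda=\log(4n\mathcal N/\delta),\qquad\tau=\sqrt{\Lambda/n}.$$
The nets have cardinalities polynomial in $Bn$, so $1\le\Lambda\lesssim\log(n/\delta)$.

### B. Bounds for Dependent Data

The first lemma states that no switching rule can keep the regressor in a thin strip.

**Lemma 1.** *Under Assumptions 1–2, with probability at least $1-\delta/2$, for every nonzero $a\in\mathcal W-\mathcal W$, every $\xi$ on the unit circle and every $\varepsilon>0$,*
$$\#\{t\le n:|\zeta_a(x_t)-\xi|\le\varepsilon\|a\|\}\lesssim n\varepsilon+\Lambda.\tag{6}$$
*For blind switching, on the same event and for each $j$, the number of such times with $q_t=j$ is $\lesssim N_j\varepsilon+\Lambda$.*

*Proof:* Fix $(a,\xi,\varepsilon)$ and let $E_t$ be the event counted in (6). For $t>m$, freeze the modes $q_{t-m},\dots,q_{t-1}$ at given values. Then $(y_s,u_s)_{t-m\le s<t}$ is an affine function of the $2m$ independent variables $(e_s,u_s)_{t-m\le s<t}$, with a $\mathcal G_{t-m-1}$-measurable offset. By (1), the linear part and its inverse have norm $\lesssim1$. Since $x_t$ is a subvector, one of these variables enters $a^Tx_t$ with a coefficient $\sigma$ such that $\|a\|\lesssim|\sigma|\lesssim\|a\|$.

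Given $\mathcal G_{t-m-1}$ and the other variables, the frozen version of $E_t$ confines this variable to a periodic union of intervals. Their length is $\ell\le\pi\varepsilon\|a\|/(\omega|\sigma|)\lesssim\varepsilon$, and their period is $T=2\pi/(\omega|\sigma|)\gtrsim1$. The density bound gives this set a probability of at most $B\ell(2+\pi/T)\lesssim\varepsilon$. The actual $x_t$ equals one of at most $\overline C^m$ frozen versions. Therefore
$$\mathbb P(E_t\mid\mathcal G_{t-m-1})\le\varrho:=B^c\varepsilon.$$

Let $v_t=1$, or $v_t=\mathbf 1\{q_t=j\}$ in the blind case. Along each residue class of times $t>m$ modulo $m+1$, the process $\exp\sum_tv_t(\mathbf 1_{E_t}-2\varrho)$ is a supermartingale. So, with probability at least $1-(m+1)e^{-s}$,
$$\sum_{t\le n}v_t\mathbf 1_{E_t}\le2\varrho\sum_{t\le n}v_t+(m+1)s+m.$$
Take a union bound over $a$, over the choices of $v_t$, over $\xi$ in an $(\eta/n)$-net of the circle, and over the multiples $\varepsilon\le3$ of $1/n$. Some $s\lesssim\Lambda$ suffices. Since $\|a\|\ge\eta$, arbitrary $\xi$ and $\varepsilon\le1$ are covered by increasing $\varepsilon$ by at most $2/n$. The case $\varepsilon>1$ is trivial. ∎

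For a model $f$, put $\rho_l=\varphi_l^\circ/\psi_l$ and
$$S^\circ(f,R)=\sum_{t=1}^n\operatorname{Re}\sum_{l=0}^Dr_l(x_t)\,\rho_l\,\zeta_{\theta^\circ_{q_t}}(x_t)^l.$$

**Lemma 2.** *Under Assumptions 1–2, with probability at least $1-\delta/2$, if (2) holds then all the pairs $(f,R)$ satisfy*
$$|S(f,R)-S^\circ(f,R)|\le3\sqrt{\Lambda V(R)}.$$
*In particular, $\hat L(f^\circ)\le3\tau$.*

*Proof:* Let $\bar S$ be the sum of the conditional means of the terms of $S$. Each term lies in $[-4/3,4/3]$ and vanishes on the $\mathcal G_{t-1}$-measurable event $R_{x_t}=0$. By Hoeffding's lemma, $\mathbb E\exp(\lambda(S-\bar S)-\lambda^2V)\le1$ for every real $\lambda$. For $v\in[n]$, the choices $\lambda=\pm\sqrt{\Lambda/v}$ give
$$\mathbb P\big(|S-\bar S|>2\sqrt{\Lambda v},\ V=v\big)\le2e^{-\Lambda}.$$
The union bound over $v$ and $(f,R)$ costs $\delta/2$.

By (3), a nonzero test changes its term by at most $\frac43\eta(1+D\omega\|x_t\|)$ when $\bar S$ is replaced by $S^\circ$. By (2) and the Cauchy–Schwarz inequality, $|\bar S-S^\circ|\le\frac83\eta\sqrt{nV}\le\sqrt V$. This proves the bound. Finally, $S^\circ(f^\circ,R)=0$ by the definition of a test. ∎

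In the rest of this section, we work on the event $\Omega$ on which (2) and the conclusions of both lemmas hold. We say that $f$ *fits the data* if $\hat L(f)\le(3+4\overline C)\tau$. By Lemma 2, all the tests of such a model satisfy
$$|S^\circ(f,R)|\lesssim\sqrt{\Lambda V(R)}.\tag{7}$$

### C. Bound on the Noise

A model might compensate for a missing mode by altering the noise law. The next lemma excludes this, with no condition on the frequencies of the modes.

**Lemma 3.** *On $\Omega$, every $f\in\mathcal F$ that fits the data satisfies $\max_l|\rho_l-1|\lesssim\tau$.*

*Proof: Step 1: two good regressors.* Consider the noise test supplied by $f^\circ$. The least-norm point $g$ of a compact convex set satisfies $\operatorname{Re}\langle z,g\rangle\ge\|g\|^2$ for all $z$ in that set. Hence the $t$-th term of $S^\circ$ is at least $\|g(x_t)\|/\sqrt{D+1}$, and (7) yields $\sum_t\|g(x_t)\|\lesssim n\tau$. Together with (2), this gives a set $\mathcal T$ of at least $n/2$ times at which $\|g(x_t)\|\lesssim\tau$ and $\|x_t\|\le2B$.

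Let $A=\{\theta^\circ_j\}_j\cup\{w_k\}_k$. Call $(t,t')$ *bad* if, for some $a,a'\in A-A$ that are not both zero,
$$|\zeta_a(x_t)\zeta_{a'}(x_{t'})-1|\le\varepsilon\max(\|a\|,\|a'\|).$$
Fix the time attached to the shorter vector and apply (6) to the other one. This shows that at most $B^{c}n^2(\varepsilon+\tau^2)$ pairs are bad. Take $\varepsilon=B^{-c}/10$. If $\tau^2>\varepsilon$, the claim is trivial because $|\rho_l-1|\le1$. Otherwise, at most $n^2/5$ pairs are bad, so some pair in $\mathcal T^2$ is not.

Denote its regressors by $x,x'$, and put $z(v,v')=\zeta_v(x)\zeta_{v'}(x')$. For all $v,v',\tilde v,\tilde v'\in A$,
$$|z(v,v')-z(\tilde v,\tilde v')|\gtrsim\max(\|v-\tilde v\|,\|v'-\tilde v'\|).\tag{8}$$

*Step 2: cancelling the noise.* By the definition of $g(x)$, there are a probability vector $(\pi_j)$ and complex numbers $c_k$ such that
$$\mu_l=\sum_j\pi_j\zeta_{\theta_j^\circ}(x)^l\qquad\text{and}\qquad\nu_l=\sum_kc_k\zeta_{w_k}(x)^l$$
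satisfy $\rho_l\mu_l=\nu_l+g_l(x)$. Define $\pi_j',c_k',\mu_l',\nu_l'$ likewise at $x'$. Since $|\mu_s|,|\mu_s'|\le1$,
$$\mu_s\nu_s'-\nu_s\mu_s'=g_s(x)\mu_s'-\mu_sg_s(x')=O(\tau),\qquad0\le s\le D.\tag{9}$$
The left-hand side equals
$$\sum_{j,k}\pi_jc'_k\,z(\theta_j^\circ,w_k)^s-\sum_{j,k}c_k\pi'_j\,z(w_k,\theta_j^\circ)^s.$$

*Step 3: interpolation.* Let $Z_1=\{z(\theta_j^\circ,w_k)\}_{j,k}$ and $Z_2=\{z(w_k,\theta_j^\circ)\}_{j,k}$. By (8), the points within each set are $\gtrsim1$ apart. Fix $l\le D$. By (8) again, the function $\chi(z(v,v'))=\zeta_v(x)^l$ is well defined on $Z_1\cup Z_2$ and has Lipschitz constant $\lesssim1$.

Let $F_1$ be the Lagrange interpolant of $\chi$ on $Z_1$, so that $\|F_1\|_1\lesssim1$. Let $H(z)=\prod_{z_1\in Z_1}(z-z_1)$. For $z\in Z_2\setminus Z_1$,
$$|\chi(z)-F_1(z)|\lesssim\operatorname{dist}(z,Z_1)\lesssim|H(z)|.$$
So the Lagrange interpolant $F_2$ of $(\chi-F_1)/H$ on $Z_2\setminus Z_1$ also has $\|F_2\|_1\lesssim1$. The polynomial $F=F_1+HF_2$ equals $\chi$ on $Z_1\cup Z_2$, has degree less than $D$, and satisfies $\|F\|_1\lesssim1$.

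Summing (9) against the coefficients of $F$ gives $\mu_l\nu_0'-\nu_l\mu_0'=O(\tau)$. Here $\mu_0'=1$, and $\nu_0'=1+O(\tau)$ because $\rho_0=1$. Hence $\mu_l-\nu_l=O(\tau)$, and so $(\rho_l-1)\mu_l=O(\tau)$. It remains to note that $\operatorname{Re}\mu_l\ge\cos(2D\omega B^2)\ge1/2$. ∎

### D. Bounds for Rarely Active Modes

**Theorem 1.** *Under Assumptions 1–2, on $\Omega$, every $f\in\mathcal F_K$ with $K\le\overline C$ that fits the data satisfies, for all $j$ with $\alpha_j>0$,*
$$\min_{k\in[K]}\|\theta_j-w_k\|^2\lesssim\frac{\Lambda}{n\,\alpha_j^{2K+2C-3}}.\tag{10}$$
*For blind switching, the exponent $2K+2C-3$ can be replaced by $2$.*

*Proof:* Let $\Delta_j=\min_k\|\theta_j^\circ-w_k\|\le2B$. Since $\eta\le1/n\le\tau$, it suffices to bound $\Delta_j$, and we may assume $\Delta_j\ge1/n$. By Lemma 3, replacing every $\rho_l$ by $1$ changes $S^\circ$ by $O(\tau V)$, and $\tau V\le\sqrt{\Lambda V}$. Thus (7) becomes
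$$\Big|\sum_{t=1}^n\operatorname{Re}R_{x_t}\big(\zeta_{\theta^\circ_{q_t}}(x_t)\big)\Big|\lesssim\sqrt{\Lambda V(R)}.\tag{11}$$

We use the mode tests supplied by $f^\circ$ with index $j$. For these tests,
$$|p(x)|=2^{-r}\prod_a|\zeta_a(x)-1|,\qquad r=K+|I|,$$
where $a$ runs over the $r$ vectors $\theta_j^\circ-w_k$, $k\in[K]$, and $\theta_j^\circ-\theta_{j'}^\circ$, $j'\in I$. One of these vectors has norm $\Delta_j$, and all the others have norm at least $1/(4B)$. So $|p(x)|\le\Delta_j\varepsilon^r$ forces $|\zeta_a(x)-1|\lesssim\varepsilon\|a\|$ for some $a$. By Lemma 1, for a constant $c_1$ and all $\varepsilon>0$,
$$\#\{t\le n:|p(x_t)|\le\Delta_j\varepsilon^r\}\le B^{c_1}(n\varepsilon+\Lambda).\tag{12}$$

*Step 1: blind switching, and the most active mode.* Label the modes so that $N_1\ge n/\overline C$. Suppose that the switching is blind or that $j=1$. After enlarging $c_1$, at most $B^{c_1}(N_j\varepsilon+\Lambda)$ of the times in (12) have $q_t=j$.

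Take $I=[C]\setminus\{j\}$ and $h=1$. Only mode $j$ contributes to (11), so
$$\sum_{t:\,q_t=j}|p(x_t)|\lesssim\sqrt{n\Lambda}.$$
If $N_j\ge4B^{c_1}\Lambda$, the choice $\varepsilon=B^{-c_1}/4$ shows that at least half of these terms are $\gtrsim\Delta_j$. Therefore
$$\Delta_j\lesssim\sqrt{n\Lambda}/N_j=\tau/\alpha_j.\tag{13}$$
If $N_j<4B^{c_1}\Lambda$, then $N_j\le\sqrt{nN_j}\lesssim\sqrt{n\Lambda}$, and (13) is trivial. This settles the blind case, and gives $\Delta_1\lesssim\tau$ in all cases.

*Step 2: saving one factor.* Let $j\ne1$ and take $I=[C]\setminus\{1,j\}$, so that $r=K+C-2\ge1$. Mode $1$ is no longer annihilated by $Q_x$, but $|Q_x(\zeta_{\theta_1^\circ}(x))|\le\omega\Delta_1\|x\|$. By (2) and the Cauchy–Schwarz inequality, its total contribution to (11) is at most $\omega\Delta_1B\sqrt{nV}\lesssim\sqrt{\Lambda V}$. Hence, at every level $h$,
$$\sum_{t:\,q_t=j}|p(x_t)|\,\mathbf 1\{|p(x_t)|\le h\}\lesssim\sqrt{\Lambda V_h},\qquad V_h=\#\{t\le n:|p(x_t)|\le h\}.\tag{14}$$

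*Step 3: summing over the levels.* Put $\varepsilon=B^{-c_1}\alpha_j/4$ and $h_0=\Delta_j\varepsilon^r$. If $n\varepsilon<\Lambda$, then $N_j\lesssim\Lambda$ and (10) is trivial. Assume therefore that $n\varepsilon\ge\Lambda$. Then $h_0\ge n^{-1-r}\ge n^{-2\overline C}$, so all dyadic levels in $(h_0,1]$ are available.

By (12), at most $N_j/2$ times have $|p(x_t)|\le h_0$. For $h>h_0$, (12) also gives
$$V_h\lesssim n\varepsilon(h/h_0)^{1/r}\le N_jh/h_0.$$
By (14), the number of times with $q_t=j$ and $h/2<|p(x_t)|\le h$ is therefore $\lesssim\sqrt{\Lambda N_j/(hh_0)}$. Summing this geometric series over the dyadic $h\in(h_0,1]$ yields
$$N_j/2\lesssim\sqrt{\Lambda N_j}/h_0.$$
Thus $\Delta_j^2\lesssim\Lambda/(n\alpha_j^{2r+1})$, which is (10). ∎

## IV. MODEL SELECTION

Section IV-A turns Theorem 1 into an SRM rule. Section IV-B shows that its exponents cannot be improved.

### A. Proposed Method

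We run Algorithm 1 with the criterion
$$J(K)=\min_{f\in\mathcal F_K}\hat L(f)+4K\sqrt{\Lambda/n},\tag{15}$$
where $\min\emptyset=\infty$. Let $\hat f$ be the returned model, with vectors $\hat w_1,\dots,\hat w_{\hat C}$. The rule does not use the noise law, the frequencies of the modes or the type of switching.

**Theorem 2** (Upper bounds). *There is a constant $c=c(\overline C,n_a,n_b)$ such that, under Assumptions 1–2, the following holds with probability at least $1-\delta$. If (2) holds, then:*

1. $\hat C\le C$;
2. *$\hat C=C$ whenever $n\alpha^{4C-5}\ge B^c\log(n/\delta)$;*
3. *every mode with $\alpha_j>0$ satisfies*
$$\min_k\|\theta_j-\hat w_k\|^2\le\frac{B^c\log(n/\delta)}{n\alpha_j^{4C-3}}.$$

*For blind switching, both exponents $4C-5$ and $4C-3$ can be replaced by $2$.*

*Proof:* Work on $\Omega$. By Lemma 2, $J(C)\le(3+4C)\tau$, whereas $J(K)\ge4(C+1)\tau$ for $K>C$. So $\hat C\le C$ and $\hat f$ fits the data. Item 3 follows from (10) with $K=\hat C\le C$.

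Suppose that $\hat C\le C-1$. The open balls of radius $1/(2B)$ around the $\theta_j$ are disjoint, so one of them contains no $\hat w_k$. Since $2\hat C+2C-3\le4C-5$, inequality (10) gives $n\alpha^{4C-5}\lesssim\log(n/\delta)$. For $c$ large enough, this contradicts the condition of item 2. The blind case is identical. ∎

**Corollary 1** (Consistency without tuning). *Suppose that Assumptions 1–2 hold for some unknown bound. Use (15) with $B=\max(2,\log n)$ and $\delta=n^{-2}$. Almost surely on the event $\sup_nn^{-1}\sum_{t\le n}\|x_t\|^2<\infty$, we have $\hat C\le C$ for all large $n$. If moreover $C\ge2$ and $\min_jN_j\ge n^\gamma$ for all large $n$, then:*

- *$\hat C=C$ for all large $n$, provided that $\gamma>1-\frac1{4C-5}$;*
- *$\{\hat w_k\}_k\to\{\theta_j\}_j$ in Hausdorff distance, provided that $\gamma>1-\frac1{4C-3}$.*

*For blind switching, $\gamma>1/2$ suffices for both conclusions.*

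*Proof:* The assumptions remain true when $B$ increases. Apply Theorem 2 for each large $n$, and then the Borel–Cantelli lemma. ∎

### B. Lower Bounds

A mode is called stable if the poles of its linear dynamics lie in the open unit disc. We consider two settings, both with $2\le C\le\overline C$, $x_1=0$ and standard Gaussian noise.

- **Setting G (general switching).** The input is standard Gaussian. The set $\Theta$ is *any* set of $C$ parameter vectors containing a stable mode, and $k$ is the dimension of its affine hull. Put
$$\kappa_1=1+\frac{4C-6}k,\qquad\kappa_2=1+\frac{4C-4}k.$$
- **Setting B (blind switching).** The input is uniform on $[-1,1]$, and $\Theta$ corresponds to $y_t=(q_t-1)u_{t-1}+e_t$. Put $\kappa_1=\kappa_2=2$.

For two systems, $P_n$ and $P'_n$ denote the laws of their first $n$ data points.

**Theorem 3** (Indistinguishable systems). *In each setting there is a constant $b\ge2$, depending only on $\Theta$ and the orders, with the following property. Let $(\bar\alpha_t)$ be a nonincreasing sequence in $(0,1/b]$, and let $\Delta\in(0,1/b]$.*

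1. *There are a set $\Theta'$ of $C-1$ modes and switching rules for $\Theta$ and $\Theta'$ such that, for all $n$,*
$$\mathrm{KL}(P_n\|P_n')\le b\sum_{t\le n}\bar\alpha_t^{\kappa_1}.$$
2. *There are a set $\Theta'$ of $C$ modes at Hausdorff distance $\Delta$ from $\Theta$ and switching rules for $\Theta$ and $\Theta'$ such that, for all $n$,*
$$\mathrm{KL}(P_n\|P_n')\le b\Delta^2\sum_{t\le n}\bar\alpha_t^{\kappa_2}.$$

*All these systems satisfy Assumptions 1–2 with $B=b$, and their switching is blind in Setting B. For each of them and each $n$, with probability at least $1-be^{-n\bar\alpha_n/b}$, inequality (2) holds and every mode is active at least $n\bar\alpha_n$ times.*

*Proof:* Below, $b$ denotes a constant that may increase from line to line. Consider two mixtures of unit-variance Gaussians with centers $c_w$, whose weights differ by $\lambda_w$. Suppose that the second mixture gives weight at least $\pi_0$ to the center $0$. Bounding KL by the $\chi^2$ divergence gives, as in [14],
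$$\mathrm{KL}\le\frac1{\pi_0}\sum_{w,w'}\lambda_w\lambda_{w'}e^{c_wc_{w'}}=\frac1{\pi_0}\sum_{l\ge0}\frac1{l!}\Big(\sum_w\lambda_wc_w^l\Big)^2.\tag{16}$$

*Setting B.* Draw the modes independently, giving probability $2\bar\alpha_t$ to each $j\ge2$ and the remainder, at least $1/2$, to mode $1$. For item 1, remove mode $C$ and transfer its probability to mode $1$. For item 2, increase its gain by $\Delta$. The $l$-th inner sum in (16) is then bounded by $2\bar\alpha_tC^l$ and by $2\bar\alpha_t\Delta lC^{l-1}$, respectively. The chain rule for KL gives both bounds. The last assertion follows from Chernoff bounds for the mode counts and for $\sum_te_t^2$.

*Setting G, Step 1: the alternative modes.* Let $\theta_1$ be stable. Let $E=\operatorname{span}\{\theta_j-\theta_1\}$, with orthogonal projector $\Pi$. Choose a unit vector $x_0\in E$ for which the numbers $s_j=(\theta_j-\theta_1)^Tx_0$, $j\in[C]$, are distinct. For item 2, take
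$$\Theta'=\{\theta_1\}\cup\{\theta_j+\Delta\operatorname{sign}(s_j)x_0:j\ge2\}.$$
For item 1, fix $\Delta$ at a small constant value, and delete from this set a new vector whose $|s_j|$ is largest. Then $\Theta\cup\Theta'$ has $r+1$ elements, where $r=2C-3$ for item 1 and $r=2C-2$ for item 2.

Let $U$ be a sufficiently small ball of $E$ centered at $x_0$. For $x\in U$, consider the nodes $z_w=(w-\theta_1)^Tx$, $w\in\Theta\cup\Theta'$. For small $\Delta$, each new node lies next to its original, on the side away from $z_{\theta_1}=0$. Thus the nodes of $\Theta\setminus\{\theta_1\}$ and those of $\Theta'$ alternate. Define the divided-difference weights
$$\lambda_w(x)=\frac{c_0\Delta}{\prod_{w'\ne w}(z_w-z_{w'})}.$$
Their signs alternate too. We can therefore choose the constant $c_0$ so that they are positive on $\Theta\setminus\{\theta_1\}$, negative on $\Theta'$, and $\sum_w|\lambda_w|\le1/2$. Moreover, $|\lambda_w|\ge1/b$ for $w\ne\theta_1$. In item 2 these bounds are uniform in $\Delta$: for $w\ne\theta_1$, exactly one factor of the denominator is of order $\Delta$, and all other factors are of order one.

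By the mean value formula for divided differences,
$$\sum_w\lambda_wz_w^l=0\quad(l<r),\qquad\Big|\sum_w\lambda_wz_w^l\Big|\le\Delta b^l\quad(l\ge r).\tag{17}$$

*Step 2: the switching rules.* Let $(\varepsilon_t)$ be nonincreasing in $(0,1]$. If $t\le m$ or $\Pi x_t\notin\varepsilon_tU$, both systems use $\theta_1$. Otherwise, each system uses a fresh random draw to select each of its own modes $w\ne\theta_1$ with probability $|\lambda_w(\Pi x_t/\varepsilon_t)|$. It selects $\theta_1$ with the remaining probability.

In the latter case, given the past data, $y_t-\theta_1^Tx_t$ follows a Gaussian mixture with centers $\varepsilon_tz_w$. Since $\sum_w\lambda_w=0$, the weights of the two systems differ by exactly $\lambda_w$. By (16) and (17), the conditional KL is at most $b\Delta^2\varepsilon_t^{2r}$.

Freeze the last $m$ modes as in Lemma 1. Each frozen version of $\Pi x_t$ is conditionally Gaussian with a bounded density on $E$. Hence $\mathbb P(\Pi x_t\in\varepsilon_tU)\le b\varepsilon_t^k$ for $t>m$. The chain rule gives
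$$\mathrm{KL}(P_n\|P'_n)\le b\Delta^2\sum_{t\le n}\varepsilon_t^{2r+k}.\tag{18}$$

*Step 3: power and activity.* Both systems obey $y_t=\theta_1^Tx_t+e_t+\varsigma_t$ with $|\varsigma_t|\le b$. Since $\theta_1$ is stable,
$$\sum_{t\le n}\|x_t\|^2\le b\sum_{t\le n}(1+e_t^2+u_t^2).$$
So (2) holds for some constant $B_0$ with probability at least $1-e^{-n}$. We may assume $n\ge4m$, as the probability bound in the theorem is otherwise void for large $b$. Then at least $n/2$ times $t\in(m,n]$ satisfy $v_t:=\mathbf 1\{\|x_{t-m}\|\le2B_0\}=1$.

When $v_t=1$, the conditional density of $(y_s,u_s)_{t-m\le s<t}$ is bounded below on any fixed ball. Indeed, given the random draws, it is a product of Gaussian densities with bounded centers. Hence, for a constant $b_0$ and every mode $j$,
$$\mathbb P(q_t=j\mid\mathcal G_{t-m-1})\ge\varrho:=\varepsilon_n^k/b_0\qquad\text{when }v_t=1.$$
Along each residue class modulo $m+1$, the process $\exp\sum_tv_t(\varrho/2-\mathbf 1\{q_t=j\})$ is a supermartingale. Outside a further event of probability $(m+1)e^{-n\varrho/(8m+8)}$, it follows that $N_j\ge n\varrho/4-n\varrho/8=n\varrho/8$.

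Finally, take $\varepsilon_t^k=8b_0\bar\alpha_t$. This gives the claimed activity, and (18) gives the exponents $1+2r/k$. ∎

**Corollary 2** (Impossibility). *In each setting, if $0<\gamma<1-1/\kappa_1$, there are two systems with $C$ and $C-1$ modes such that no estimator of the number of modes is consistent in probability for both. If $0<\gamma<1-1/\kappa_2$, there are two systems with $C$ modes such that no estimator of the parameter set is consistent in probability for both. These systems satisfy Assumptions 1–2. Almost surely, they have bounded average power and $\min_jN_j\ge n^\gamma$ for all large $n$.*

*Proof:* For every event $A$, the Bretagnolle–Huber inequality [15, Lemma 2.6] states that
$$P_n(A^c)+P_n'(A)\ge\tfrac12e^{-\mathrm{KL}(P_n\|P_n')}.\tag{19}$$
With $\kappa$ the relevant exponent, choose $\gamma<\gamma'<1-1/\kappa$. Take $\Delta=1/b$ and $\bar\alpha_t=t^{\gamma'-1}/b$. The divergence stays bounded, so the two error probabilities cannot both vanish. The almost sure statements follow from the Borel–Cantelli lemma. ∎

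For collinear parameters, $k=1$, so $\kappa_1=4C-5$ and $\kappa_2=4C-3$. **All the exponents of Theorem 2 and Corollary 1 are therefore optimal**, even among methods that know the noise law. Three further consequences follow.

*The logarithm is needed at confidence $1/n$.* Take a constant sequence $\bar\alpha_t=\bar\alpha$ with $bn\bar\alpha^{\kappa_1}=\frac12\log n$. By (19), every method miscounts one of the two systems with probability at least $1/(4\sqrt n)$. The power and activity conditions fail with probability $o(1/n)$. Thus, for fixed large $B$ and $\delta=1/n$, item 2 of Theorem 2 is sharp up to a constant factor.

*The difficulty is not confined to collinear parameters.* Since $k\le\min(d,C-1)$, the lower-bound exponent $1-1/\kappa_1$ of Setting G is at least $2/3$ for every parameter set with a stable mode. It tends to $1$ as $C$ grows with $d$ fixed. For $C=2$ we always have $k=1$, and the thresholds are $n^{2/3}$ for counting and $n^{4/5}$ for locating.

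*The delay in Definition 1 cannot be shortened.* If the modes differ only in the coefficient of one entry of lag $m$, then $k=1$, and the rules of Setting G read only that entry.

## V. NUMERICAL EXAMPLE

We evaluate the effect analytically for $n=400\,000$, the record length used in [2]. Let $y_t=\theta_{q_t}u_{t-1}+e_t$, with $u_t$ uniform on $[-1,1]$ and $e_t$ standard Gaussian. Two systems both use the gain $0$ when $|u_{t-1}|>0.15$. Otherwise, they draw their gain with the following probabilities.

| Gain | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| System with modes $\{0,1,3\}$ | 0 | 3/4 | 0 | 1/4 |
| System with modes $\{0,2\}$ | 1/4 | 0 | 3/4 | 0 |

The two rows have the same first two moments, and their third moments differ by $3/2$. Inequality (16), centered at the gain $2$ and with $\pi_0=3/4$, bounds the conditional divergence by $0.53\,u_{t-1}^6$. Hence
$$\mathrm{KL}(P_n\|P'_n)\le0.53\,n\,(0.15)^7/7<0.052.$$
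By Pinsker's inequality, every method miscounts one of the two systems with probability above $0.41$. Yet each mode is active at least $15\,000$ times on average.

Now replace the trigger $|u_{t-1}|\le0.15$ by an independent event of probability $0.15$. The mode frequencies are unchanged. The expectations of $u_{t-1}^3(y_t^3-3y_t)$ under the two systems differ by $0.225/7$, and its variance is below $6.5$ under both. Its sample mean therefore separates the systems by about eight standard deviations.

## VI. CONCLUSIONS

Under Assumptions 1–2 and bounded average power, we determined how rare the modes of a switched ARX system can be before they can no longer be counted or located. The worst-case exponents depend on whether the switching can react to the regressor. When it can, they grow with the number of modes, and counting is strictly easier than locating. A single SRM rule attains them, and not knowing the noise law costs nothing in the exponent.

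Several issues remain open. The criterion (15) requires a search over nets of size polynomial in $n$ for fixed $(\overline C,d,B)$, which is impractical, and we have not optimized the constants. The exact exponent for a given non-collinear parameter set is not determined here. Finally, colored or mode-dependent noise is outside the scope of Lemma 3 and may lead to different thresholds.
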